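# Monotone Efficiency Scores with Near Root-n Size Bias under a Known Input Distribution

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – An efficiency score should fall with inputs, rise with outputs, and be uniformly distributed among firms of every size. Suppose that an output index has a continuous law and is stochastically increasing in the $p$ inputs, and that the law of the inputs is known. From $n$ firms we construct a strictly monotone score whose joint distribution function with the inputs is, with high probability, uniformly within $C_p(\log n)^{4+p/2}/\sqrt n$ of that of an independent uniform variable. No smoothness is required. For an integrated form of this size bias and $n\ge p$, the worst-case minimax rate is $\sqrt{p/n}$, up to a factor $(\log n)^{5/2}$. If the input law is unknown, supports and densities are bounded, and the inputs of $N\ge n$ firms are observed, the minimax integrated bias is of order $n^{-1/2}+N^{-1/p}$, up to a logarithmic factor on the first term.

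*Key words:* efficiency measurement, stochastic monotonicity, calibration, curse of dimensionality.

## 1 Introduction

Since FARRELL [1957], the performance of a firm that turns inputs $x\in\mathbb R_+^p$ into outputs $y\in\mathbb R_+^q$ has usually been measured by its distance to a frontier. Nonparametric estimates of this distance are sensitive to outliers and converge slowly in high dimension. CAZALS, FLORENS and SIMAR [2002] addressed both difficulties through partial frontiers, built from the distribution of the firms that use no more inputs than $x$. ARAGON, DAOUIA and THOMAS-AGNAN [2006] dispensed with the frontier and proposed the score $\alpha(x,y)=P(Y\le y\mid X\le x)$.

They sought three properties. The score should be monotone in inputs and outputs. Its distribution should not depend on the inputs, as KOKIC, CHAMBERS, BRECKLING and BEARE [1997] had required, and should be uniform. Finally, it should be estimable at the root-$n$ rate in every dimension. Their measure has the third property, and the first under an assumption that they state. Contrary to their assertion, it does not have the second (see Section 5). DAI, KUOSMANEN and ZHOU [2022] give a related criticism of partial frontiers.

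With one output, the first two properties force the score to be the conditional rank $P(Y\le y\mid X=x)$. Estimating a monotone function of $p$ variables suffers from the curse of dimensionality (HAN, WANG, CHATTERJEE and SAMWORTH [2019]). The question that remains is whether an exactly monotone score can be neutral to size *up to a root-$n$ error*.

We show that it can, up to logarithms and for any number of inputs, provided that the output is continuous and stochastically increasing in the inputs and that the input law is known. An error of known size in total variation is also allowed. We then determine the cost of not knowing the input law, for an integrated bias and bounded densities on the unit cube. In that problem the dimension enters the rate only through the number of firms whose *inputs* are observed.

Earlier work treats monotonicity and neutrality largely separately. Isotonic distributional regression (HENZI, ZIEGEL and GNEITING [2021]) is monotone and calibrated in sample, but its calibration is relative to its own predictions, not to prescribed groups. Calibration on overlapping groups was introduced by HÉBERT-JOHNSON, KIM, REINGOLD and ROTHBLUM [2018], and developed for quantiles by JUNG, NOAROV, RAMALINGAM and ROTH [2023] and GIBBS, CHERIAN and CANDÈS [2025]. The closest result on rates is that of NOAROV and ROTH [2026], whose deterministic predictors pass prescribed tests at accuracy $\epsilon$ from about $\epsilon^{-2}$ observations. These group-calibration results do not ensure monotonicity in the covariates. We know of no earlier near root-$n$ guarantee under that constraint in arbitrary dimension.

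Our construction borrows four ideas:

- entropy minimization under accumulating constraints, from totally corrective boosting (WARMUTH, LIAO and RÄTSCH [2006]);
- estimation of differences along a binary tree, as in the streaming algorithms of WOODRUFF and ZHOU [2021];
- reuse of a sample through added noise (DWORK *et al.* [2015], BASSILY *et al.* [2016]);
- noisy dyadic counts (CHAN, SHI and SONG [2011]).

The new point is that nested entropy minimizers move so slowly, on every time scale, that all of them can be audited for nearly the price of one.

Section 2 defines size bias. Section 3 gives the estimator and the theorems. Section 4 discusses implementation, Section 5 treats an example, and Section 6 concludes. The proofs are in the Appendix.

## 2 The Performance Measure and Its Size Bias

When $q>1$, we replace the output vector by a fixed index that is strictly increasing in each output, such as revenue. A score increasing in the index is increasing in every output. If the output vector is stochastically increasing in the inputs, so is the index. From now on $Y$ is therefore real.

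Let $P$ be the law of $(X,Y)$ and $\mu$ the law of $X$. A *score* is a Borel function $S(x,y)\in[0,1]$, nonincreasing in each input and nondecreasing in $y$. Its *size bias* is

$$\Delta_P(S)=\sup_{x,\;0\le u\le1}\big|P\big(X\le x,\ S(X,Y)\le u\big)-u\,P(X\le x)\big|.\tag{1}$$

For an estimated score, $(X,Y)$ in (1) is a new firm, independent of the data.

The bias vanishes exactly when $S(X,Y)$ is uniform and independent of $X$. In that case the inclusions

$$\{S(x,Y)<S(x,y)\}\subset\{Y\le y\}\subset\{S(x,Y)\le S(x,y)\}$$

give $S(x,\cdot)=P(Y\le\cdot\mid X=x)$ for $\mu$-almost every $x$. Stochastic monotonicity is thus necessary for an unbiased score to exist.

Size may also be measured by cost. Let $\mathcal A$ consist of all orthants $\{x':x'\le x\}$ and all cost classes $\{x':w\cdot x'\le c\}$ with $w\ge0$. The *integrated size bias* is

$$\bar\Delta_P(S)=\sup_{A\in\mathcal A,\;0\le u\le 1}\Big|\int_0^u\big[P(X\in A,\,S\le v)-v\mu(A)\big]dv\Big|=\sup_{A,u}\big|E[1_A(X)\psi_u(S)]\big|,\tag{2}$$

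where $\psi_u(s)=(u-s)_+-u^2/2$. It vanishes for the same scores as (1). Since $\psi_1(s)=1/2-s$, it controls in particular the mean score of each class.

A *monotone kernel* is a conditional distribution function (df) $G(y\mid x)$ that is Borel and nonincreasing in $x$. The analyst is given a probability measure $\mu_0$ on $\mathbb R^p$ and a number $\eta\ge0$. We assume:

- **(H1)** The marginal df of $Y$ is continuous.
- **(H2)** For some unknown monotone kernel $G$, the total variation distance between $P$ and $\mu_0\otimes G$ is at most $\eta$.

The basic case is $\eta=0$. A positive $\eta$ allows for an inexact input law, for outliers, and for departures from monotonicity.

## 3 Nonparametric Estimation

We observe $n\ge3$ independent copies of $(X,Y)$, and write $Ph=\int h\,dP$. Estimators may use auxiliary random numbers, but they must return one fixed score.

**Binning step:** The first $\lceil n/2\rceil$ outputs cut the line into $K\le n$ intervals. Let $b(y)$ be the number of the interval containing $y$. Let $\mathcal M$ be the convex set of monotone kernels $F$ on $\{1,\dots,K\}$, with masses $f(b\mid x)$ and $F(0\mid x)=0$. The binned version of $G$, still called $G$, belongs to $\mathcal M$.

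Attach an independent uniform variable $V$ to each remaining firm, and write $P$ also for the law of $Z=(X,b(Y),V)$. Let $Q_F$ be the law of $Z$ when $X\sim\mu_0$ and the bin is drawn from $F(\cdot\mid X)$. Under $Q_F$, the randomized rank

$$s_F(x,b,v)=(1-v)F(b-1\mid x)+vF(b\mid x)$$

is uniform and independent of $X$.

A *test* is a Borel function $\tau(x,s)\in[0,1]$. Put $\tau_F(z)=\tau(x,s_F(z))$. The target value $\bar\tau=Q_F\tau_F$ is known and does not depend on $F$.

**Entropy step:** Fix a finite family $\mathcal T$ of tests, a tolerance $\epsilon\in(0,1)$, and a finite measure $\lambda\ge\mu_0$. Define

$$R(F)=\int\sum_b f(b\mid x)\log\{Kf(b\mid x)\}\,d\lambda(x),$$

and let $L\ge1$ be an upper bound for $R$ on $\mathcal M$. Except in Theorem 3.4, we take $\lambda=\mu_0$ and $L=\log n$. Starting from $\mathcal C_0=\mathcal M$, round $t=0,1,\dots$ is as follows.

[1] Let $F_t$ minimize $R$ on $\mathcal C_t$.

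[2] For each $\tau\in\mathcal T$, compute an estimate $\hat p_t(\tau)$ of $P\tau_{F_t}$.

[3] If $|\hat p_t(\tau)-\bar\tau|\le3\epsilon$ for all $\tau$, return $\hat F=F_t$.

[4] Otherwise choose an offending $\tau$, and let $\zeta$ be the sign of $\hat p_t(\tau)-\bar\tau$. Obtain $\mathcal C_{t+1}$ from $\mathcal C_t$ by imposing

$$\zeta\,(Q_F\tau_{F_t}-\bar\tau)\ge\epsilon,\tag{3}$$

together with any further linear constraint supplied by step [2]. If $\mathcal C_{t+1}$ is empty, return $F_t$.

Constraint (3) is linear in $F$ because $\tau_{F_t}$ is held fixed.

**Audit step:** There may be about $\epsilon^{-2}$ rounds, so a fresh audit in each round would require about $\epsilon^{-4}$ firms. Instead, for $t\ge1$ let $t^-$ be $t$ minus the largest power of two dividing $t$. We set

$$\hat p_0=\hat e_0,\qquad \hat p_t=\hat p_{t^-}+\hat e_t,\tag{4}$$

where $\hat e_0(\tau)$ estimates $P\tau_{F_0}$ and $\hat e_t(\tau)$ estimates $P(\tau_{F_t}-\tau_{F_{t^-}})$.

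For the tests in (2), each difference is estimated from a fresh block, whose size is proportional to $R(F_t)-R(F_{t^-})$. For the indicator tests in (1), the differences have larger variances, and we reuse a few subsamples with added noise. The Appendix specifies both audits. In the second case the procedure is repeated $O(\log n)$ times, and the best result is selected on held-out data.

**Scoring step:** Draw independent uniform variables $V_1,\dots,V_K$, one per bin, and put

$$\tilde S(x,y)=s_{\hat F}\big(x,b(y),V_{b(y)}\big),\qquad \hat S=(1-1/n)\,\tilde S+S_0/n,$$

where $S_0$ is any fixed strictly monotone score. By construction $\tilde S$ is a score. Hence $\hat S$ is strictly monotone in every input and in the output, for every sample.

**THEOREM 3.1.** *There is a constant $C_p$, depending only on $p$, with the following property. For every $n,\mu_0,\eta$, there is an estimator $\hat S$, always a strictly monotone score, such that for every $P$ satisfying (H1)-(H2), with probability at least $1-1/n$,*

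$$\Delta_P(\hat S)\le C_p\left\{\frac{(\log n)^{4+p/2}}{\sqrt n}+\eta\right\}.$$

For the integrated bias, the dependence on $p$ is much milder.

**THEOREM 3.2.** *There is an absolute constant $C$ with the following property. For every $p,n,\mu_0,\eta$, there is an estimator $\hat S$, always a strictly monotone score, such that for every $P$ satisfying (H1)-(H2), with probability at least $1-1/n$,*

$$\bar\Delta_P(\hat S)\le C\left\{\sqrt{\frac{p\,(\log n)^5}{n}}+\eta\log n\right\}.$$

The powers of $n$ in both theorems, and the power of $p$ in the second, cannot be improved.

**THEOREM 3.3.** *There is an absolute constant $c>0$ such that, for all $n\ge p$ and a suitable $\mu_0$, every estimated score satisfies*

$$\sup_P E\min\{\Delta_P(\hat S),\bar\Delta_P(\hat S)\}\ge c\sqrt{p/n},$$

*where the supremum is over the laws satisfying (H1)-(H2) with $\eta=0$.*

We now drop the knowledge of the input law. For $\Lambda\ge2$, let $\mathcal P_\Lambda$ contain the laws $\mu\otimes G$ on $[0,1]^p\times[0,1]$ such that $G$ is a monotone kernel, and $\mu$ and every $G(\cdot\mid x)$ have Lebesgue densities bounded by $\Lambda$. We observe the inputs of $N$ independent firms and the outputs of the first $n$ of them.

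**THEOREM 3.4.** *There are constants $c,C>0$, depending only on $p$ and $\Lambda$, such that for all $N\ge n\ge3$,*

$$c\left\{\frac1{\sqrt n}+N^{-1/p}\right\}\le\inf_{\hat S}\sup_{P\in\mathcal P_\Lambda}E\,\bar\Delta_P(\hat S)\le C\left\{\frac{(\log n)^2}{\sqrt n}+N^{-1/p}\right\}.$$

Without additional input data, the minimax integrated bias is therefore nearly $n^{-1/2}$ for $p\le2$, and exactly of order $n^{-1/p}$ for $p\ge3$. The obstruction is a Simpson paradox at a scale finer than the data can resolve. Output can increase with every input and still decrease on average between two adjacent cost classes, because their input mixes differ.

## 4 Practical Aspects

**Obtaining the input law:** The measure $\mu_0$ may come from a register of the population from which firms are sampled. It may also be estimated from a separate part of the sample, with $\eta$ a confidence bound for its total variation error. In a regular parametric model for the inputs, such as the lognormal model, this error is of order $n^{-1/2}$ in probability. The near root-$n$ rates then need no auxiliary data, and the technology remains nonparametric.

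**Starting from a pilot estimate:** Let $F^\circ$ be any kernel computed from the first half of the sample, monotone or not, with masses at least $n^{-2}$. Replace $R(F)$ by the mean Kullback-Leibler divergence

$$\mathcal K(F,F^\circ)=\int \mathrm{KL}\big(F(\cdot\mid x),F^\circ(\cdot\mid x)\big)\,d\mu_0(x).$$

The proof of Theorem 3.2 is unchanged, with $L=2\log n$. On its event of success, $G$ belongs to every $\mathcal C_t$, and inequality (A.1) gives $\mathcal K(G,\hat F)\le\mathcal K(G,F^\circ)$. In this sense the correction for size bias loses none of the accuracy of the pilot.

**Computation:** If $\mu_0$ has $N$ support points, step [1] is a convex program in $NK$ variables with linear constraints. Its solution extends to all inputs by a monotone upper envelope. Our numerical constants are large, and we make no claim about performance in small samples.

## 5 Illustration: the Cobb-Douglas Model

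Let $Y=X^{1/2}e^{-U}$, where $X$ is uniform on $[a,1]$ and $U$ is an independent exponential variable with mean $1/3$. Of two independent firms with inputs $x'\le x$, the smaller produces more with probability $\frac12(x'/x)^{3/2}$. Averaging over $x'\in[a,x]$ gives

$$E[\alpha(X,Y)\mid X=x]=1-\frac{x^{5/2}-a^{5/2}}{5x^{3/2}(x-a)}.$$

The case $a=0$ is the model simulated by ARAGON *et al.* [2006]. The mean score is then $4/5$. Hence $\alpha(X,Y)$ is not uniform, and both of its biases are at least $3/10$.

For $a=1/4$, the mean score is $1/2$ for the smallest firms and $89/120$ for the largest, although inefficiency is independent of size. No one-to-one rescaling of $\alpha$ removes this dependence. Both models satisfy (H1)-(H2) with $\mu_0=\mu$ and $\eta=0$, so Theorems 3.1 and 3.2 apply.

## 6 Concluding Remarks

**Neutrality and accuracy:** Under stochastic monotonicity and a known input law, an exactly monotone score can treat size classes alike at nearly the parametric rate. This concerns the distribution of the score. The conditional rank of an individual firm is not estimated at that rate.

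**Data collection:** In the setting of Theorem 3.4, an integrated bias $\epsilon$ requires the outputs of about $\epsilon^{-2}$ firms and the inputs of about $\epsilon^{-\max(p,2)}$ firms. Up to logarithms, these numbers suffice.

**Open issues:** We do not know whether the logarithmic exponent in Theorem 3.1 can be made independent of $p$, or whether that theorem extends to cost classes. The lower bound $N^{-1/p}$ uses cost classes, and the exact exponent for orthants alone remains open.

## APPENDIX: LEMMAS AND PROOFS

Write $\ell=\log n$, $R_t=R(F_t)$, $s_t=s_{F_t}$, and

$$T=\lfloor L/(2\epsilon^2)\rfloor,\qquad J=1+\lceil\log_2(T+1)\rceil,\qquad \sigma_0=1,\qquad \sigma_t^2=(R_t-R_{t^-})/2.$$

Let $d_{j,t}(x)$ be the total variation distance between $F_j(\cdot\mid x)$ and $F_t(\cdot\mid x)$. Constants may change from line to line. The audits are analyzed conditionally on the bins and on $\mu_0$.

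Both biases are at most one. In each upper bound we may therefore assume that $\epsilon<1$ and, by enlarging the constant, that $n$ is large.

**LEMMA A.1.** *The minimizers $F_t$ exist, and every run has the following properties.*

*(a) For $j<t$, $|s_t-s_j|\le d_{j,t}(x)$ and $\int d_{j,t}^2\,d\lambda\le(R_t-R_j)/2$.*

*(b) Every round satisfies $t\le T$ and $\sigma_t\ge\epsilon$, and $\hat p_t$ is a sum of at most $J$ terms $\hat e_j$. Moreover, $\sum_t\sigma_t^2\le JL$.*

*(c) Suppose that $G\in\mathcal M$ and $|P\tau_F-Q_G\tau_F|\le\epsilon$ for all $F\in\mathcal M$ and $\tau\in\mathcal T$. Call a run successful if every $\hat e_t(\tau)$ has error at most $\epsilon/J$ and $G$ satisfies any further constraints supplied by the audit. In a successful run, $G$ belongs to every $\mathcal C_t$, and $|P\tau_{\hat F}-\bar\tau|\le4\epsilon$ for all $\tau\in\mathcal T$.*

PROOF: The measures $\lambda\otimes F$, $F\in\mathcal C_t$, form a convex set that is closed in total variation. Indeed, a convergent sequence has a subsequence whose kernels converge $\lambda$-almost everywhere. The pointwise upper limit of their dfs belongs to $\mathcal M$, and the linear constraints pass to the limit because $\mu_0\le\lambda$.

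By CSISZÁR [1975, Theorems 2.1 and 2.2], a finite relative entropy attains its minimum on such a set, and the minimizer satisfies

$$R(F)\ge R_j+\int \mathrm{KL}\big(F(\cdot\mid x),F_j(\cdot\mid x)\big)\,d\lambda(x),\qquad F\in\mathcal C_j.\tag{A.1}$$

Only finitely many constraint sets can arise in our procedures, and we fix a minimizer for each. Since $F_t\in\mathcal C_j$, (A.1) and Pinsker's inequality give the integral bound in (a). The pointwise bound follows from the definition of $s_F$.

Constraint (3), the identity $\bar\tau=Q_{F_t}\tau_{F_t}$ and (a) give

$$\epsilon\le|(Q_{F_{t+1}}-Q_{F_t})\tau_{F_t}|\le\int d_{t,t+1}\,d\mu_0\le\sqrt{(R_{t+1}-R_t)/2}.$$

Hence $t\le T$ and $\sigma_t\ge\epsilon$. Passing from $t$ to $t^-$ deletes one nonzero binary digit, so (4) unfolds into at most $J$ terms. The intervals $(t^-,t]$ have at most $J-1$ different lengths, and those of equal length are disjoint. Therefore $\sum_t\sigma_t^2\le1+(J-1)L/2\le JL$.

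In a successful run, every $\hat p_t(\tau)$ has error at most $\epsilon$. An offending test then satisfies $\zeta(Q_G\tau_{F_t}-\bar\tau)>3\epsilon-2\epsilon$, so $G$ obeys (3). No $\mathcal C_t$ is empty, and the run must end at step [3]. This proves (c). ∎

**LEMMA A.2.** *Let $\pi$ be the largest probability of a bin. Given the bins and $\hat F$, the inequalities*

$$|E_P\,\tau(X,\tilde S(X,Y))-P\tau_{\hat F}|\le\epsilon,\qquad\tau\in\mathcal T,$$

*hold with probability at least $1-2|\mathcal T|e^{-2\epsilon^2/\pi}$. Under (H1), the bins of Section 3 satisfy $\pi\le6\ell/n$ with probability at least $1-n^{-2}$.*

PROOF: The expectation under $P$ has the form $\sum_b\phi_b(V_b)$, with $0\le\phi_b\le P(b(Y)=b)$. Its mean over the $V_b$ is $P\tau_{\hat F}$. The squared ranges sum to at most $\pi$, so Hoeffding's inequality applies. Under (H1) the bin probabilities are uniform spacings, each exceeding $a$ with probability at most $e^{-an/2}$. A union bound concludes. ∎

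For Theorem 3.1 we use a grid. For each input, choose at most $n+2$ thresholds, including $+\infty$, so that every value of its marginal df under $\mu_0$ is within $1/n$ of the value at a threshold. Let $\mathcal G$ be the set of pairs $(A,u)$, where $A$ is an orthant defined by these thresholds and $u\in\{0,1/n,\dots,1\}$.

A *query* is a Borel function $s(z)$. An *answer* is a table of estimates of $P(X\in A,\,s\le u)$ for $(A,u)\in\mathcal G$. For two queries $s,s'$ and

$$h=1_A(x)\big(1\{s\le u\}-1\{s'\le u\}\big),$$

let $\hat Ph$ be the difference of the corresponding entries.

**LEMMA A.3.** *Let $k\le n^2$, $a\in[1/n,1]$, $\gamma\in(0,1]$ and $m\ge C_p\sqrt k\,\ell^{p+2}/(a\gamma)$. From $m$ observations one can answer up to $k$ queries, each depending on the earlier answers and on independent information, so that*

$$\mathrm{Err}=\max_h\{|\hat Ph-Ph|-\gamma P|h|\}$$

*is nonnegative and has expectation at most $a$. The maximum is over all pairs of submitted queries and all $(A,u)\in\mathcal G$.*

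PROOF: The grid cuts each of the $p+1$ axes of $(x,s)$ into at most $n+2$ intervals. Group these dyadically and form the product boxes. For some $D\le C_p\ell^{p+1}$, every point lies in at most $D$ boxes, and every set $A\times(-\infty,u]$ of the grid is a disjoint union of at most $D$ boxes.

For each query, add independent $N(0,\varsigma^2)$ noise to the empirical frequency of each box, and answer by summation. Let $P_m$ be the empirical law. The answers differ from their values under $P_m$ by at most $k|\mathcal G|$ centered Gaussian variables, each of variance at most $D\varsigma^2$. Choosing $\varsigma=c_pa/\sqrt{D\ell}$ with $c_p$ small gives

$$E\max_h|\hat Ph-P_mh|\le a/2.\tag{A.2}$$

Replacing one observation changes the vector of box frequencies by at most $\sqrt{2D}/m$ in Euclidean norm. Put $\rho=kD/(m\varsigma)^2$. By the composition theorem for Gaussian mechanisms (BUN and STEINKE [2016]), the whole transcript is $(\xi,\delta)$-differentially private for every $\delta\in(0,1)$, with $\xi=\rho+2\sqrt{\rho\log(1/\delta)}$. This means that, for samples differing in one observation, the expectations $E_1,E_2$ of any $[0,1]$-valued function of the transcript satisfy $E_1\le e^\xi E_2+\delta$. With $\delta=a/4$, the condition on $m$ gives $\xi\le\gamma/2$, and hence $e^\xi-1\le\gamma$.

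Let $g(z)\in[0,1]$ be a function selected from the transcript. Exchanging one observation with an independent copy, and averaging over the observations, gives

$$e^{-\xi}E\,Pg-\delta\le E\,P_mg\le e^{\xi}E\,Pg+\delta.$$

We now use the monitor argument of BASSILY *et al.* [2016]. The family of functions $h$ is symmetric, and pairing a query with itself shows that $\mathrm{Err}\ge0$. Select $h^*$ with $\mathrm{Err}=\hat Ph^*-Ph^*-\gamma P|h^*|$. This selection uses only the transcript and $P$. Applying the last display to the positive and negative parts of $h^*$ yields

$$E(P_mh^*-Ph^*)\le\gamma\,E\,P|h^*|+a/2.$$

Adding (A.2) proves the lemma. ∎

PROOF OF THEOREM 3.1: Take the tests $1_A(x)1\{s\le u\}$, $(A,u)\in\mathcal G$, and $\epsilon=\eta+C_0\ell^{4+p/2}/\sqrt n$, with $C_0=C_0(p)$ large. The hypothesis of Lemma A.1(c) holds by (H2). Put $I=\lceil\log_2(1/\epsilon)\rceil$. Both $I$ and $J$ are at most $C\ell$.

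*The audit.* A run uses $I+2$ disjoint subsamples, labelled $*,0,\dots,I$. Each answers queries as in Lemma A.3, with

$$a=\frac{\epsilon}{4J(I+2)},\qquad\gamma_*=\frac12,\qquad\gamma_i=\frac{2^i\epsilon}{2J}\le 1.$$

In round $t\ge1$, consider the sets on which the two ranks disagree:

$$B_{t,u}=\{\min(s_t,s_{t^-})\le u<\max(s_t,s_{t^-})\}.$$

Submit the minimum and the maximum to subsample $*$. With $A=\mathbb R^p$, this gives estimates $\beta_{t,u}$ of $P(B_{t,u})$. Let $u_t$ maximize them, and put $\beta_t=\max(0,\beta_{t,u_t})$. Let $w_t$ be the smallest of $1,2^{-1},\dots,2^{-I}$ that is at least $\min\{1,2(\beta_t+\epsilon)\}$. Then $w_t\le4(\beta_t+\epsilon)$.

If $w_t=2^{-i}$, submit $s_t$ and $s_{t^-}$ to subsample $i$, and let $\hat e_t$ be the difference of the answers. Supply to step [4] the further constraint

$$Q_F(B_{t,u_t})\ge w_t/6-3\epsilon.\tag{A.3}$$

In round $0$, put $w_0=1$ and submit $s_0$ and the constant $2$ to subsample $0$.

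*The number of queries.* On $B_{t,u}$ we have $|s_t-u|\le d_{t^-,t}(x)$. Under $Q_{F_t}$, the rank $s_t$ is uniform given $X$. Lemma A.1(a) therefore gives $Q_{F_t}(B_{t,u})\le2\sigma_t$. If round $t\ge1$ is not the last, then $F_{t+1}$ satisfies (A.3), so

$$w_t/6-3\epsilon\le Q_{F_{t+1}}(B_{t,u_t})\le2\sigma_t+\sqrt{(R_{t+1}-R_t)/2}.$$

For the first and last rounds we use $w_t\le1$. Lemma A.1(b) now shows that, in every run,

$$\sum_tw_t^2\le CJL.$$

Subsample $i$ thus receives at most $k_i=CJL\,4^i$ queries. In the ratio $\sqrt{k_i}/\gamma_i$ the factor $2^i$ cancels, so Lemma A.3 applies with a subsample of size $C_p\ell^{p+6}/\epsilon^2$. Subsample $*$ receives at most $L/\epsilon^2$ queries, and the same size suffices. One run uses at most $C_p\ell^{p+7}/\epsilon^2$ observations.

*Success.* By Markov's inequality applied to their sum, the $I+2$ variables $\mathrm{Err}$ are all at most $\epsilon/(2J)$ with probability at least $1/2$. On this event,

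$$|\beta_{t,u}-P(B_{t,u})|\le\epsilon+P(B_{t,u})/2.$$

This has two consequences. First, $P(B_{t,u})\le w_t$ for all $u$ in the grid. The function $h$ whose mean $\hat e_t$ estimates therefore has $P|h|\le w_t=2^{-i}$, which also holds for $t=0$. The error of $\hat e_t$ is thus at most $\epsilon/(2J)+\gamma_i2^{-i}=\epsilon/J$. Second,

$$P(B_{t,u_t})\ge\tfrac23(\beta_t-\epsilon)\ge w_t/6-2\epsilon,$$

so $G$ satisfies (A.3), by (H2). The run is successful.

*Conclusion.* Perform $\lceil2\log_2n\rceil$ runs on disjoint data. For $C_0$ large they use at most $n/4$ observations. With probability at least $1-n^{-2}$, one of them succeeds.

On the remaining observations, compute the empirical value of $\max_\tau|P\tau_{\hat F}-\bar\tau|$ for each run, and retain the smallest. By Hoeffding's inequality, all these values are accurate to $\epsilon$ with probability at least $1-n^{-2}$. The retained kernel then has true value at most $6\epsilon$. By Lemma A.2, with overall probability at least $1-4n^{-2}$,

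$$|P(X\in A,\tilde S\le u)-u\mu_0(A)|\le7\epsilon,\qquad(A,u)\in\mathcal G.$$

Passing to all orthants and replacing $\mu_0$ by $\mu$ costs at most $C(p/n+\eta)$. By monotonicity in $u$, passing to all levels and from $\tilde S$ to $\hat S$ costs at most $2/n$. ∎

**LEMMA A.4.** *Suppose that the tests are 1-Lipschitz in $s$, and that $(\mu-\lambda)_+$ has mass at most $\epsilon/(16J)$. For every odd integer $r$, there is an audit that uses at most $65\,rJ^3L/\epsilon^2$ observations and supplies no further constraint. With probability at least $1-(T+1)|\mathcal T|e^{-r/8}$, all its estimates $\hat e_t(\tau)$ have error at most $\epsilon/J$.*

PROOF: We use the classical median of means. In round $t$, take $r$ groups of $m_t=\lceil64J^2\sigma_t^2/\epsilon^2\rceil$ unused observations. Put $h=\tau_{F_t}-\tau_{F_{t^-}}$, or $h=\tau_{F_0}$ if $t=0$. Let $\hat e_t(\tau)$ be the median of the group means of $h$. Lemma A.1(b) gives the bound on the number of observations.

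Given the past, $h$ and $m_t$ are fixed and the new observations are independent with law $P$. For $t\ge1$, let $\chi=d(\mu\wedge\lambda)/d\mu\in[0,1]$. Since $|h|\le d_{t^-,t}\le1$,

$$P(\chi h)^2\le\sigma_t^2,\qquad P|(1-\chi)h|\le\epsilon/(16J).$$

A group mean therefore has expected absolute error at most $\sigma_t/\sqrt{m_t}+\epsilon/(8J)\le\epsilon/(4J)$. The same bound holds for $t=0$, because $|h|\le1$.

Each group errs by more than $\epsilon/J$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-r/8}$. Sum over rounds and tests. ∎

PROOF OF THEOREM 3.2: Take $\epsilon=C_0\{\sqrt{p\ell^5/n}+\eta\ell\}$. The class $\mathcal A$ has Vapnik-Chervonenkis dimension at most $2p+2$. By HAUSSLER [1995], a class of dimension $d$ has an $\epsilon$-net in $L^1$ of any probability measure, of size at most $e(d+1)(2e/\epsilon)^d$.

Use the tests $1_A(x)(u-s)_+$, with $A$ in such a net for $\mu_0$ and $u\in\{0,1/n,\dots,1\}$. Then $\log|\mathcal T|\le Cp\ell$, $T\le n$ and $J\le C\ell$. For $C_0$ large, $\eta\le\epsilon/(16J)$, so (H2) gives the hypotheses of Lemmas A.1(c) and A.4.

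With $r$ of order $p\ell$, the run succeeds with probability at least $1-n^{-2}$. It uses at most $Cp\ell^5/\epsilon^2\le\lfloor n/2\rfloor$ observations. By Lemma A.2, with overall probability at least $1-3n^{-2}$,

$$|E_P\,\tau(X,\tilde S)-\bar\tau|\le5\epsilon,\qquad\tau\in\mathcal T.$$

Here $\bar\tau=\mu_0(A)u^2/2$. Passing to all $A$ and $u$, to $\mu$, and to $\hat S$ costs at most $C(\epsilon+\eta+1/n)$. ∎

For the lower bounds, let $G_\pm$ have densities $1\pm\theta(2y-1)$ on $[0,1]$, where $0<\theta\le1/2$. Then $G_+$ is stochastically larger than $G_-$, and $\mathrm{KL}(G_+,G_-)\le8\theta^2/3$. For a nondecreasing $s:[0,1]\to[0,1]$ and independent uniform variables $U,U'$,

$$\int s\,d(G_+-G_-)=2\theta\int_0^1s(y)(2y-1)\,dy=\theta\,E|s(U)-s(U')|.\tag{A.4}$$

We use the methods of Le Cam and Assouad (TSYBAKOV [2009, Chapter 2]).

PROOF OF THEOREM 3.3: Let $\mu_0$ be uniform on the unit vectors $e_1,\dots,e_p$. For $\omega\in\{-,+\}^p$, give $Y$ the law $G_{\omega_j}$ at $e_j$. This extends to a monotone kernel: use $G_+$ at every point that dominates some $e_j$ with $\omega_j=+$, and $G_-$ elsewhere. Put

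$$\delta_\pm(s)=\Big|\int s\,dG_\pm-\tfrac12\Big|+\Big|\int(1-s)^2dG_\pm-\tfrac13\Big|,\qquad\delta=\delta_++\delta_-.$$

The uniform law is the average of $G_+$ and $G_-$, so $\mathrm{Var}\,s(U)\ge1/12-\delta$. By (A.4), $\delta\ge2\theta\,\mathrm{Var}\,s(U)$. Hence $\delta\ge\theta/12$ for every nondecreasing $s$.

Orthants cut out every subset of $\{e_1,\dots,e_p\}$. Also $\psi_1(s)=1/2-s$ and $2\int_0^1\psi_u(s)\,du=(1-s)^2-1/3$. Separating positive and negative deviations gives

$$\frac1p\sum_j\delta_{\omega_j}\big(S(e_j,\cdot)\big)\le6\min\{\Delta_{P_\omega}(S),\bar\Delta_{P_\omega}(S)\}.$$

Take $\theta=\frac14\sqrt{p/n}$. Changing one sign changes the law of the sample by at most $1/6$ in Kullback-Leibler divergence, and so by at most $1/2$ in total variation. For uniformly random $\omega$, each $\delta_{\omega_j}(\hat S(e_j,\cdot))$ therefore has expectation at least $\theta/48$. ∎

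A *lower set* is a set whose indicator is nonincreasing. The next lemma is a standard chaining bound (see DUDLEY [1999]).

**LEMMA A.5.** *Let $\mu$ have density at most $\Lambda$ on $[0,1]^p$, and let $\mu_N$ be the empirical law of $N\ge2$ observations. With probability at least $1-N^{-2}$, every lower set $D$ satisfies*

$$|(\mu_N-\mu)(D)|\le C_{p,\Lambda}\{N^{-1/p}+N^{-1/2}\log N\}.$$

PROOF: For $p=1$ this follows from the Dvoretzky-Kiefer-Wolfowitz inequality. For $p\ge2$, let $D_j$ be the union of the dyadic cubes of side $2^{-j}$ contained in $D$. Each two-dimensional slice of $D_j$ is described by a lattice path, so there are at most $4^{2^{j(p-1)}}$ such sets.

Each diagonal of the grid contains at most one cube that meets both $D$ and its complement. These cubes have total mass at most $\Lambda p2^{-j}$. By Bernstein's maximal inequality,

$$E\sup_D|(\mu_N-\mu)(D_j\setminus D_{j-1})|\le C\big\{2^{j(p-2)/2}N^{-1/2}+2^{j(p-1)}/N\big\}.$$

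Sum up to $j_0=\lceil p^{-1}\log_2N\rceil$. Every lower set lies between two lower sets made of cubes of level $j_0$, whose masses differ by at most $CN^{-1/p}$. This bounds the expected supremum, and the bounded differences inequality concludes. ∎

Call a score *responsive* if $S(x,0.05)\le1/3$ and $S(x,0.95)\ge2/3$ for all $x\in[1/3,2/3]^p$. For such a score and such $x$, (A.4) gives

$$\int S(x,\cdot)\,d(G_+-G_-)\ge\theta/600.\tag{A.5}$$

**LEMMA A.6.** *Let $P$ be a law on $[0,1]^{p+1}$ with conditional output densities at most $3/2$. Suppose that $[0,1/3]^p$ and $(2/3,1]^p$ each have $\mu$-mass at least $3^{-p}$. Then every score with $\bar\Delta_P(S)\le6^{-p}/100$ is responsive.*

PROOF: If $S(x,0.05)>1/3$ for some $x\in[1/3,2/3]^p$, then $S>1/3$ on $[0,1/3]^p\times[0.05,1]$. Given $X\in[0,1/3]^p$, the mean of $(1/3-S)_+$ is at most $1/40$, against a target of $1/18$. Hence $\bar\Delta_P(S)\ge0.03\cdot3^{-p}$.

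If $S(x,0.95)<2/3$, argue likewise on $(2/3,1]^p$, using $(s-2/3)_+-1/18=\psi_{2/3}(s)-\psi_1(s)$. The indicator of this box is a signed sum of $2^p$ orthant indicators. Hence $2^{p+1}\bar\Delta_P(S)\ge0.03\cdot3^{-p}$. Both conclusions contradict the hypothesis. ∎

PROOF OF THEOREM 3.4: Constants may depend on $p$ and $\Lambda$.

*Upper bound.* Reserve $\lfloor n/2\rfloor$ complete observations for the audit. Let $\mu_0$ be the empirical law of the other inputs, of which there are at least $N/2$, with coordinates rounded up to multiples of $1/N$. The preimage of a lower set under rounding is a lower set whose $\mu$-mass differs by at most $\Lambda p/N$. Lemma A.5 therefore applies to $\mu_0$, up to constants.

Use $K=n$ equal bins of $[0,1]$, and restrict $\mathcal M$ to kernels with masses at most $\Lambda/K$. This restriction is convex, is preserved by upper limits, and is satisfied by $G$. Take

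$$\lambda=\mu_0+\Lambda\,\mathrm{Leb}_{[0,1]^p},\qquad L=(1+\Lambda)\log\Lambda,\qquad\epsilon=C_0\{\ell^2/\sqrt n+N^{-1/p}\}.$$

Then $\lambda\ge\mu$. Use the tests of Theorem 3.2, with an $\epsilon$-net in $L^1(\lambda)$.

We check the hypothesis of Lemma A.1(c). For $F\in\mathcal M$ and $u\in[0,1]$, let $g$ denote the masses of $G$ and put

$$\phi(x,b)=\int_0^1(u-s_F(x,b,v))_+\,dv,\qquad k(x)=\sum_b\phi(x,b)\,g(b\mid x),$$

$$H(x)=\frac\Lambda K\sum_b\{F(b\mid x)+G(b\mid x)\}.$$

We have $g\le\Lambda/K$ and $|\phi(x,b+1)-\phi(x,b)|\le\Lambda/K$. For $x\le x'$, change first the argument of $\phi$ and then that of $g$, summing by parts in the second term. This gives

$$|k(x)-k(x')|\le H(x)-H(x').$$

Every $A\in\mathcal A$ is a lower set. Thus $1_Ak=1_A(k+H)-1_AH$ is a difference of two nonincreasing functions with values in $[0,2\Lambda+1]$. Integrating over their level sets,

$$|P\tau_F-Q_G\tau_F|=|(\mu-\mu_0)(1_Ak)|\le(4\Lambda+2)\sup_D|(\mu-\mu_0)(D)|.$$

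For $C_0$ large, the right side is at most $\epsilon$ with probability $1-O(n^{-2})$. On that event also $|\mu(A)-\mu_0(A)|\le\epsilon$ for all $A\in\mathcal A$.

Lemma A.4, with $r$ of order $\ell$, requires $C\ell^4/\epsilon^2\le\lfloor n/2\rfloor$ observations. Lemma A.2 applies with $\pi\le\Lambda/n$. As in Theorem 3.2, $\bar\Delta_P(\hat S)\le C\epsilon$ with probability $1-O(n^{-2})$, which bounds the expectation.

*The lower bound $n^{-1/2}$.* Let $X$ be uniform and independent of $Y\sim G_\pm$, with $\theta=1/(4\sqrt n)$. A score that is not responsive has bias exceeding $6^{-p}/100$ under both laws. For a responsive score, (A.4) and (A.5) show that the two mean scores differ by at least $3^{-p}\theta/600$. In either case the two biases sum to at least $c\theta$. The two laws of the data are within $1/2$ in total variation, whatever $N$ is. Le Cam's method gives the bound.

*The lower bound $N^{-1/p}$.* Take $\theta=1/2$. Let $m$ be the smallest multiple of $3$ such that $m\ge2p$ and $Nv\le1/4800$, where $v=(2m)^{-p}$. Then $m\le CN^{1/p}$. Write $|x|=\sum_jx_j$.

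Among the cubes $\Omega_k=(k+(0,1]^p)/m$, $k\in\mathbb Z^p$, contained in $(1/3,2/3]^p$, retain those with the most frequent value $k_0$ of $|k|$. Their number $M$ satisfies

$$6^{-p}/(pm)\le Mv\le6^{-p}.$$

Points of different retained cubes are incomparable. Define the adjacent slabs

$$W_1=\{k_0<m|x|\le k_0+p/2\},\qquad W_2=\{k_0+p/2<m|x|\le k_0+p\}.$$

The subcubes $\Omega_k^1=(k+(0,\frac12]^p)/m$ and $\Omega_k^2=(k+(\frac12,1]^p)/m$ have volume $v$, and lie in $W_1$ and $W_2$ respectively.

Give each retained cube a sign $\omega_k$, and define $P_\omega$ as follows.

- The input density is $1$ on $\Omega_k^1$ if $\omega_k=+$, and $1$ on $\Omega_k^2$ if $\omega_k=-$.
- It vanishes on the rest of $W_1\cup W_2$ and is constant on the rest of the unit cube. The slabs occupy a volume at most $p/m\le1/2$, so this constant lies in $[1,2]$.
- The output law is $G_+$ if $m|x|>k_0+p$, or if $mx>k$ in every coordinate for some $k$ with $\omega_k=+$. It is $G_-$ otherwise.

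This kernel is monotone, equals $G_{\omega_k}$ on $\Omega_k$, and does not depend on $\omega$ outside the slabs. Thus $P_\omega\in\mathcal P_\Lambda$, and Lemma A.6 applies.

Consider the contrast

$$\Gamma_\omega(S)=E_\omega\big[(1_{W_1}-1_{W_2})(X)\,(S-\tfrac12)\big].$$

Each slab is a difference of two cost classes, so $\Gamma_\omega(S)\le4\bar\Delta_{P_\omega}(S)$. The contribution of $\Omega_k$ depends only on $\omega_k$ and is at most $v/2$ in absolute value. If $S$ is responsive, the average of this contribution over the two signs is

$$\frac12\int_{\Omega_k^1}\!\int S\,dG_+\,dx-\frac12\int_{\Omega_k^2}\!\int S\,dG_-\,dx\ \ge\ \frac12\int_{\Omega_k^1}\!\int S\,d(G_+-G_-)\,dx\ \ge\ \frac v{2400}.$$

The first inequality uses monotonicity in the inputs, and the second is (A.5).

Now draw the signs independently and uniformly. Let $M'$ be the number of retained cubes that contain an observed input, so that $EM'\le NMv$. The likelihood does not involve the signs of the other cubes, which therefore remain uniform given the data and the estimator's random numbers. If $\hat S$ is responsive, it follows that

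$$4\,E[\bar\Delta_{P_\omega}(\hat S)\mid\text{data},\hat S]\ge Mv/2400-M'v.$$

If $\hat S$ is not responsive, the same inequality follows from Lemma A.6 and $Mv\le6^{-p}$. Taking expectations,

$$4\,E\,\bar\Delta_{P_\omega}(\hat S)\ge Mv\,(1/2400-Nv)\ge\frac{6^{-p}}{4800\,pm}\ge cN^{-1/p}.$$

The larger of the two lower bounds is at least half their sum. ∎
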